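# Finite-Time Termination of Consensus with Bounded Delays: A Short Proof by Comparison with Maximum Consensus

Claude

*Autonomous unpublished manuscript*

*Abstract*—A linear consensus iteration generally reaches agreement only in the limit, so its agents need a rule for stopping. Prakash, Talukdar, Attree, Yadav and Salapaka gave a rule based on maximum and minimum consensus. They proved that it halts on a fixed strongly connected graph with row stochastic weights, positive undelayed self-weights and bounded, possibly time-varying, delays. This article gives a short, self-contained proof under the same assumptions. After a shift and an exponential rescaling, the linear update dominates the maximum consensus update. One lemma therefore shows both that the stopping test is computed correctly and that it eventually succeeds. No convergence theorem is used, and the stopping time is bounded explicitly. An example shows that the rule can halt outside the requested tolerance, and a change of initialization is shown to prevent this.

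*Index Terms*—Consensus with delays, distributed termination, maximum consensus, comparison principle.

## 1. Introduction

In a consensus protocol, each agent of a network repeatedly replaces its state by a weighted average of the states it receives. An agent that has to act on the outcome must decide when to stop, although it sees only its neighbors and their messages may be late.

Yadav and Salapaka [1] treated networks without delays by running maximum and minimum consensus alongside the linear iteration. The agents stop when the two extremes are close. Prakash, Talukdar, Attree, Yadav and Salapaka [2] extended this rule to bounded delays. Their main theorem states that the algorithm halts for every positive tolerance [2, Theorem 3.2, and Appendix B for time-varying delays]. Later work adapts the method to ratio consensus with delays [3] and to switching topologies [4].

The analysis in [2] follows paths in the graph once to prove strict monotonicity of the extreme states, and again to prove that maximum consensus is correct. Strict monotonicity does not force the extremes to meet, so convergence of the linear iteration is imported from Cao, Morse and Anderson [5], [6]. The analysis in [3] has the same structure.

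Convergence with delays has two standard kinds of proof. One enlarges the state to remove the delays and studies products of stochastic matrices [6], [7], [8]. The other goes back to Tsitsiklis and Bertsekas [9], [10, Section 7.3]; see also [11] and [12, Section 3.3]. It tracks the extreme states over a time window and propagates a lower bound through the graph. This second approach is the closest to the present one, which borrows its window extremes. The fact that a positive influence persists, losing at most a fixed factor per step, is also classical and is explicit in [8, Lemmas 13–15]. Averaging and maximizing updates are studied within a common model in [13].

*Contributions:* This article shows that the termination theorem of [2] needs no separate convergence argument. A change of variable turns the weighted average into a sum of nonnegative terms with coefficients at least one. Such a sum is at least the largest of those terms, so the lemma that justifies maximum consensus applies to the linear iteration too. Each failed stopping test then raises a bounded quantity by at least a fixed amount. This reduction is, to the author's knowledge, new. The geometric convergence that follows from it is well known.

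Section 2 fixes the model. Section 3 contains the entire proof, followed by two corollaries. Section 4 treats averaging with fixed delays and doubly stochastic weights. Section 5 compares the proof with earlier ones and gives an example separating termination from accuracy. Section 6 concludes.

## 2. The Consensus Protocol: Notation and Assumptions

Let $G=\{V,E\}$ be a directed graph on $n\ge2$ nodes. An edge $(i,j)\in E$ means that $i$ receives from $j$, and $N_i:=\{j:(i,j)\in E\}$. The weight $p_{ij}$ is positive if $(i,j)\in E$ and zero otherwise. The following are assumed throughout.

- **A1.** $G$ is strongly connected, with diameter at most the integer $D$.
- **A2.** Every row of $P=[p_{ij}]$ sums to one.
- **A3.** The delay $\tau_{ij}(k)$ on edge $(i,j)$ at time $k$ lies in $\{0,1,\dots,\bar\tau\}$.
- **A4.** For all $i$ and $k$, $(i,i)\in E$ and $\tau_{ii}(k)=0$.

The states $x_i(k)$ with $-\bar\tau\le k\le0$ are arbitrary real numbers. For $k\ge0$,

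$$x_i(k+1)=\sum_{j\in N_i}p_{ij}\,x_j(k-\tau_{ij}(k)).\tag{1}$$

This covers both delay models of [2]. The symbol $x(k)$ always denotes the solution of (1) continued forever, and $\max x(k)$ and $\min x(k)$ denote its largest and smallest entries. Set

$$\tilde T:=\bar\tau+1,\qquad T^*:=D\tilde T+\bar\tau,\qquad \delta:=\min_{(i,j)\in E}p_{ij},\qquad\gamma:=\delta^{T^*}.$$

Both $\delta$ and $\gamma$ lie in $(0,1)$.

## 3. Max-Min Consensus and Termination

Let $M(k)$ and $m(k)$ be the largest and smallest of the numbers $x_i(t)$ with $i\in V$ and $k-\bar\tau\le t\le k$. By (1), every state at time $k+1$ is a convex combination of these numbers. Hence

$$m(k)\le m(k+1)\le M(k+1)\le M(k).\tag{2}$$

Write $\Delta:=M(0)-m(0)$.

### A. The Maximum and Minimum Protocols

The maximum protocol (MXP) started at time $s$ has the $D$ *update instants* $s+\tilde T,\dots,s+D\tilde T$. For $s\le k<s+T^*$, it sets

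$$z_i(k+1)=\begin{cases}\displaystyle\max_{j\in N_i}z_j(k-\tau_{ij}(k))&\text{if $k+1$ is an update instant,}\\[1ex] z_i(k)&\text{otherwise.}\end{cases}\tag{3}$$

No value from before time $s$ is read. The minimum protocol (MNP) updates variables $y_i$ in the same way, with min in place of max.

**Lemma 3.1.** *Suppose that $v$ satisfies (3) with "$\ge$" in place of "$=$". Then $v_i(k)\ge\max v(s)$ for all $i\in V$ and $s+D\tilde T\le k\le s+T^*$.*

*Proof.* By A4, each $v_i$ is nondecreasing on $\{s,\dots,s+T^*\}$. Hence, for every edge $(i,j)$ and every update instant $t$,

$$v_i(t)\ge v_j(t-1-\tau_{ij}(t-1))\ge v_j(t-\tilde T).$$

From any node $j$ to any node $i$ there is a walk of exactly $D$ edges, namely a shortest path padded with self-loops. Applying the inequality along this walk gives $v_i(k)\ge v_i(s+D\tilde T)\ge v_j(s)$. □

MXP never produces a value above $\max z(s)$, and $-y$ also obeys (3). The lemma therefore gives, at every node $i$,

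$$z_i(s+T^*)=\max z(s),\qquad y_i(s+T^*)=\min y(s).\tag{4}$$

### B. Finite-Time Termination of the Consensus Protocol

---

**Algorithm 1** ([2])**:** Termination at node $i$, with tolerance $\rho>0$

For $s=0,T^*,2T^*,\dots$:

1. Set $z_i(s):=x_i(s)$ and $y_i(s):=x_i(s)$.
2. Run (1), MXP and MNP until time $s+T^*$.
3. If $z_i(s+T^*)-y_i(s+T^*)<\rho$, stop.

---

**Remark 1.** This is Algorithm 1 of [2] with its counters eliminated. As the text of [2] intends, the extrema in its lines 13–14 are taken over the neighbors' values, and the offset in its line 26 is reset to the start of the new period.

Let $\beta(l):=\max x(lT^*)-\min x(lT^*)$.

**Theorem 3.1** (Theorem 3.2 of [2], with an explicit bound)**.** *Under A1–A4, for all initial states and every $\rho>0$, all nodes running Algorithm 1 stop at the same time $T_c$, and*

$$T_c\le T^*\Big(1+\frac{\Delta}{\gamma\rho}\Big).$$

*Moreover, $\beta(l)\to0$ as $l\to\infty$.*

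*Proof.* By (4), the test made by every node at time $(l+1)T^*$ is whether $\beta(l)<\rho$. The nodes therefore continue together or stop together.

Fix $s\ge0$ and define

$$v_i(k):=\delta^{\,s-k}\big(x_i(k)-m(s)\big),\qquad k\ge s-\bar\tau.$$

These numbers are nonnegative by (2). For $k\ge s$, (1) and A2 give

$$v_i(k+1)=\sum_{j\in N_i}\frac{p_{ij}}{\delta^{\,1+\tau_{ij}(k)}}\;v_j(k-\tau_{ij}(k))\;\ge\;\max_{j\in N_i}v_j(k-\tau_{ij}(k)),\tag{5}$$

because every coefficient is at least one. The maximum includes $v_i(k)$, so $v$ satisfies both cases of (3) with "$\ge$". By Lemma 3.1,

$$x_i(k)-m(s)=\delta^{\,k-s}v_i(k)\ge\gamma\big(\max x(s)-m(s)\big)$$

for all $i$ and $s+T^*-\bar\tau\le k\le s+T^*$. These are exactly the states that define $m(s+T^*)$. Thus

$$m(s+T^*)-m(s)\ge\gamma\big(\max x(s)-m(s)\big).\tag{6}$$

For $s=lT^*$, the right side is at least $\gamma\beta(l)$. Since $m$ never exceeds $M(0)$, summing over $l$ gives

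$$\gamma\sum_{l\ge0}\beta(l)\le\Delta.$$

Hence $\beta(l)\to0$, and at most $\Delta/(\gamma\rho)$ tests fail. □

This completes the proof of the main theorem. Inequality (6) also yields the strict monotonicity theorem of [2] (Theorem 3.1 there) and the convergence theorem that [2] quotes (Theorem 2.1 there).

**Corollary 3.1.** *Under A1–A4, the following hold for every $s\ge0$.*

*(a) If $\min x(s)<\max x(s)$, then $m(s+T^*)>m(s)$ and $M(s+T^*)<M(s)$.*

*(b) $M(s+T^*)-m(s+T^*)\le(1-\gamma)(M(s)-m(s))$. All states converge to a common limit $\alpha$, which lies in $[m(s),M(s)]$.*

*(c) $T_c\le T^*(2+L/\gamma)$, where $L:=\ln\max\{1,\Delta/\rho\}$.*

*Proof.* Applying (6) to the solution $-x$ gives

$$M(s)-M(s+T^*)\ge\gamma\big(M(s)-\min x(s)\big).\tag{7}$$

Under the hypothesis of (a), the right sides of (6) and (7) are positive. Adding (6) and (7) gives the inequality in (b). The nested intervals $[m(k),M(k)]$ therefore shrink to a point $\alpha$. For (c), take $l=\lfloor L/\gamma\rfloor+1$. Then

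$$\beta(l)\le M(lT^*)-m(lT^*)\le e^{-\gamma l}\Delta<\rho,\tag{8}$$

so $T_c\le(l+1)T^*$. □

Algorithm 1 tests the states at a single instant and ignores values still in transit. As Section 5-B shows, it may stop farther than $\rho$ from $\alpha$. Define its *window version* by replacing step 1 with

$$z_i(s):=\max_{s-\bar\tau\le t\le s}x_i(t),\qquad y_i(s):=\min_{s-\bar\tau\le t\le s}x_i(t).$$

This uses only a node's own past states and needs no extra communication.

**Corollary 3.2.** *Under A1–A4, the window version stops at all nodes at a common time $T_c\le T^*(2+L/\gamma)$, and $|x_i(T_c)-\alpha|<\rho$ for every $i$.*

*Proof.* By (4), every node now tests whether $M(s)-m(s)<\rho$, so (8) gives the time bound. When the test succeeds, both $x_i(s+T^*)$ and $\alpha$ lie in $[m(s),M(s)]$. □

## 4. Application to Average Consensus

To compute $c:=\frac1n\sum_i x_i(0)$, the article [2] uses the ratio method of Hadjicostis and Charalambous [14] with doubly stochastic weights. A second solution $w$ of (1) is run with $w_i(0)=1$, and both $x$ and $w$ are zero at negative times. The next proof uses the standard conservation of mass, with messages in transit counted.

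**Corollary 4.1.** *Assume A1–A4, fixed delays $\tau_{ij}$, a doubly stochastic $P$, and the initialization just described. Run the window version on $x$ and $w$ until both tests succeed together. This happens at a finite time $T_c$, and $\mu_i:=x_i(T_c)/w_i(T_c)$ satisfies*

$$|\mu_i-c|<\rho\,(1+\bar\tau)(1+|\mu_i|).$$

*Proof.* By Corollary 3.1(b), $x$ and $w$ have consensus limits $\alpha$ and $\sigma$, and both tests succeed in every sufficiently late period. As in Corollary 3.2, the final states are within $\rho$ of these limits. The ratio is defined because $w_i(k)\ge\delta^k>0$ for $k\ge0$. Put

$$S(k):=\sum_i x_i(k)+\sum_{(i,j)\in E}p_{ij}\sum_{r=1}^{\tau_{ij}}x_j(k-r).$$

Using first (1) and then the column sums of $P$,

$$S(k+1)=\sum_{(i,j)\in E}p_{ij}\sum_{r=0}^{\tau_{ij}}x_j(k-r)=S(k).$$

Letting $k\to\infty$ gives $\kappa\alpha=S(0)=nc$, where $\kappa:=n+\sum_{(i,j)\in E}p_{ij}\tau_{ij}\le n(1+\bar\tau)$. The same argument for $w$ gives $\kappa\sigma=n$. Thus $\alpha=c\sigma$ and $\sigma\ge1/(1+\bar\tau)$. The bound now follows from

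$$\sigma(\mu_i-c)=\big(x_i(T_c)-\alpha\big)-\mu_i\big(w_i(T_c)-\sigma\big).\qquad\square$$

## 5. Discussion

### A. Comparison with Earlier Proofs

The shortest complete proof that the author can assemble from earlier work has three steps.

1. A path argument shows that MXP and MNP compute the extremes [2, Lemmas 3.4 and 3.5].
2. A second propagation argument, with a lower bound that deteriorates as it spreads, shows that the window range contracts and that (1) converges [10], [12].
3. Convergence implies that the test eventually succeeds [2, Lemma 3.6].

The present proof keeps the first step, stated as an inequality at no extra cost. It replaces the other two by the substitution (5) and a telescoping sum. The graph is traversed once, in a lemma that involves no weights. Neither a contraction estimate nor the existence of a consensus value is needed for termination.

This comparison concerns the model of [2]. The convergence results in [5]–[12] also allow changing graphs, which are not treated here.

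### B. Termination Does Not Imply Accuracy

Section 4-A of [2] infers from termination of Algorithm 1 that $|x_i(T_c)-\alpha|<\rho$. This assertion is not part of Theorem 3.2 of [2], and it can fail.

Take two nodes, all four weights equal to $1/2$, and fixed delays $\tau_{12}=1$ and $\tau_{21}=0$. Then $D=\bar\tau=1$ and $T^*=3$. With $x(-1)=(0,0)$ and $x(0)=(128,0)$, the states are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x_1(k)$ | 128 | 64 | 32 | 48 | 56 | 52 | 50 |
| $x_2(k)$ | 0 | 64 | 64 | 48 | 48 | 52 | 52 |

Let $\rho=1$. Since $\beta(0)=128$ and $\beta(1)=0$, Algorithm 1 stops at $T_c=6$. The conservation law of Section 4, with $\kappa=5/2$, gives $\alpha=51.2$. Hence $|x_1(6)-\alpha|=1.2>\rho$.

Scaling up $x(0)$ leaves $T_c$ unchanged and makes the error arbitrarily large. The value $x_1(-1)$ is never read by (1), so the convention $x(-1)=x(0)$ gives the same outcome. By Corollary 3.2, the window version does not have this defect.

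## 6. Conclusion

Under A1–A4, a shifted and rescaled consensus trajectory satisfies the maximum consensus recursion as an inequality. The termination theorem of [2] then follows, for fixed and time-varying delays alike, from the lemma that already justifies its stopping test. If each node initializes that test with the extremes of its last $\bar\tau+1$ states, the final states are also within the requested tolerance of the consensus value.
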